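# The Price of Learning the Groups: Optimal Adaptive Grouping for Contextual Bandits and Conformal Decision Support

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that personalizes by group must find out, while it runs, whether its users differ and how they should be grouped. We determine the regret this costs. The candidate groupings form an arbitrary dictionary, and the true one has $m$ groups and description length $\ell$ (for $N$ candidates, $\ell=\log N$). With $K$ arms and $T$ rounds, one algorithm achieves regret $\widetilde O(\sqrt{KT\ell(m+\ell)})$ without knowing $m$, $\ell$ or the context distribution. It retains the optimal regret $\widetilde O(\sqrt{KT})$ on homogeneous populations, and no algorithm with this property does better in the worst case. General-purpose model selection gives only $\widetilde O((m+\ell)\sqrt{KT})$. We also find the whole trade-off between homogeneous and heterogeneous regret, up to logarithms, both for $K$ arms and for a continuum of conformal significance levels with a monotone human. In the conformal case, both optimal rates can be attained together precisely when $\ell$ is at most about $m^{1/3}$.

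## 1. Introduction

In conformal decision support, a system shows a prediction set and a human chooses from it. The significance level $\alpha$ controls the size of the set, and its best value can depend on the person and the task. Wu and Li (2026) treat this as a contextual bandit. Their AGCB algorithm splits the contexts into groups along features chosen from the data and learns a level for each group.

They identify two obstacles, many arms and many features. Their analysis leaves the second in place: it needs the smoothness that determines the number of groups, and its exponent depends on the full dimension. In practice the designer has many plausible groupings and may not know whether any is needed. This leads to the following question.

*How much regret must a learner pay to discover whether, and how, its population should be grouped?*

Suppose there are $e^\ell$ candidates with $m$ groups each. Ignoring the context gives regret $\sqrt{KT}$ if the population is homogeneous. Running Exp4 over all candidates gives about $\sqrt{KT(m+\ell)}$. General model-selection methods that retain the first rate degrade the second to $(m+\ell)\sqrt{KT}$, which is vacuous once $m\ge\sqrt{T/K}$. Marinov and Zimmert (2021) show that a loss is unavoidable for general policy classes.

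For groupings, $m$ and $\ell$ play different roles. Estimating $m$ group means to accuracy $\Delta$ takes $m/\Delta^2$ samples. Detecting that the current grouping misses a signal of that size takes only $\sqrt{\ell(m+\ell)}/\Delta^2$. We show that this second quantity governs the regret. The difficulty is to run such a test while rarely playing bad arms, without knowing the group sizes, and without losing a factor of $\sqrt K$.

In summary, this paper proves: (1) a cumulative and simple regret bound that holds simultaneously for every grouping in an arbitrary dictionary; (2) a matching lower bound against all algorithms, together with the full trade-off curve; and (3) the corresponding curve for monotone conformal decision support.

## 2. Related Work

### 2.1. Human–AI Collaboration and Conformal Prediction

Straitouri et al. (2023) optimize a single significance level. Straitouri and Gomez Rodriguez (2024) introduce the bandit formulation and the monotonicity assumption, and Wu and Li (2026) add heterogeneity. The $\log K$ bounds of Wu and Li use a further group-level ordering condition (their Appendix F.1), which is not assumed here. Our conformal lower-bound instances adapt the posted-price construction of Kleinberg and Leighton (2003).

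### 2.2. Contextual Bandits for Personalization

Partitioning methods are optimal when the smoothness is known (Rigollet & Zeevi, 2010; Perchet & Rigollet, 2013). Gur et al. (2022) and Ma and Cai (2025) adapt to it under self-similarity. The impossibility theorem of Gur et al. concerns fast rates under a margin condition, which we do not claim. Lu and Zhang (2026) study hidden blocks of contexts that share their rewards.

The closest work is on model selection.

- Master algorithms (Agarwal et al., 2017; Pacchiano et al., 2020; Marinov & Zimmert, 2021) inflate the regret of the larger class. For a tuning parameter $\rho$, the last of these gives $\max\{\rho,(m+\ell)/\rho\}\sqrt{KT}$ here, up to logarithms.
- The matching stochastic lower bound of Marinov and Zimmert has no factor of $K$ and covers only learners that choose a policy before seeing the context. For other learners they prove a weaker impossibility result.
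- Krishnamurthy et al. (2024) obtain costless selection under gradual growth and diminishing returns of the classes.
- Foster et al. (2019) use the sublinear-sample estimation of Kong and Valiant (2018) to select among nested linear models, at rate $T^{2/3}$. The idea that testing can be cheaper than learning in a bandit problem is theirs.

We also borrow inverse gap weighting and its epoch analysis (Abe & Long, 1999; Simchi-Levi & Xu, 2022), tests over collections of models (Baraud et al., 2003), self-normalized split-sample statistics (Kim & Ramdas, 2024), and Levin's multiscale allocation of effort (see Goldreich, 2014). The lower bound combines a safe arm (Lattimore, 2015; Marinov & Zimmert, 2021) with a union bound in the style of strong soft covering (Cuff, 2016).

## 3. Problem Setting

In round $t$, a context $x_t\in\mathcal X$ is drawn independently from an unknown distribution. The learner chooses an arm $a_t\in\mathcal A$ and receives a reward $r_t\in[0,1]$. Given $(x_t,a_t)$, the reward has a fixed law, independent of the past, with mean $\mu(x_t,a_t)$. Unless stated otherwise, $|\mathcal A|=K\le T$.

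### 3.1. Learning Objective and Heterogeneity

A *grouping* $P$ is a finite measurable partition of $\mathcal X$. Write $m(P)$ for its number of groups. The heterogeneity it leaves unexplained is
$$\varepsilon(P)=\max_{G\in P}\ \sup_{a}\ \sup_{x,x'\in G}|\mu(x,a)-\mu(x',a)|.$$
An instance is *homogeneous* if $\mu$ does not depend on $x$.

### 3.2. Bandit Formulation

Let $g(x,a)=\sup_b\mu(x,b)-\mu(x,a)$. The cumulative regret, and the simple regret of the final policy $\hat\pi$, are
$$R(T)=\mathbb E\sum_{t=1}^T g(x_t,a_t),\qquad S(T)=\mathbb E\,g(x,\hat\pi(x)).$$
The symbols $\widetilde O$ and $\widetilde\Omega$ hide constants and fixed powers of $\log T$. They hide no dependence on the dictionary or the dimension.

## 4. Methodology

### 4.1. Structural Assumptions

**Assumption 4.1** (Dictionary). The learner has a countable family $\mathcal P$ of groupings with description lengths $\ell(P)\ge1$ satisfying $\sum_P e^{-\ell(P)}\le1$.

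The groupings need not be nested or related in any way. The central quantity is
$$\tau(P)=\sqrt{\ell(P)\,\big(m(P)+\ell(P)\big)}.$$

The next assumption is used only in the conformal case of Theorem 5.3.

**Assumption 4.2** (Monotone Conformal Support). The arms are the levels $\alpha\in[0,1]$, the sets $C_\alpha(x)$ shrink as $\alpha$ grows, and the outcome $y$ is revealed after each round. The reward is zero if $y\notin C_\alpha(x)$, and it is nondecreasing in $\alpha$ over the levels that cover $y$. For a constant $L\ge1$ and all $\alpha<\alpha'$,
$$\Pr\big(y\in C_\alpha(x)\setminus C_{\alpha'}(x)\mid x\big)\le L(\alpha'-\alpha).$$

It follows that $\mu(x,\alpha')\ge\mu(x,\alpha)-L(\alpha'-\alpha)$. Rounding up to the grid $\{1/k,\dots,1\}$ therefore loses at most $L/k$.

### 4.2. The Audited Grouping Framework

Let $\Lambda=\lceil C_0\log T\rceil$ for a large absolute constant $C_0$. A *level* is a pair $(m_0,\ell_0)$ of powers of two with $1\le\ell_0\le m_0\le4T$. Its size and its class are
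$$s=\sqrt{m_0\ell_0},\qquad \mathcal P_0=\{Q\in\mathcal P: m(Q)\le m_0,\ \ell(Q)\le\ell_0\}.$$
Note that $|\mathcal P_0|\le e^{\ell_0}$. Levels with an empty class are skipped.

**Algorithm 1** (Audited Grouping)

1. Initialize the reward estimate $f\equiv0$.
2. For each epoch $n=1,2,4,\dots$, go through the levels in nondecreasing order of $s$, setting $\delta=s\sqrt{K/n}$:
   - **Propose** a grouping $\hat P\in\mathcal P_0$.
   - **Audit** $\hat P$ against the whole dictionary.
   - If the audit accepts, **refit** $f$ on $\hat P$ and end the epoch.
3. After $T$ rounds, stop and output the greedy policy of $f$.

**Module 1: Sample.** Let $\hat g(x,a)=\max_bf(x,b)-f(x,a)$. Let $w(x,a)$ be the largest power of two not exceeding $\delta/(\delta+\hat g(x,a))$. Since $\delta\ge T^{-1/2}$, $w$ takes at most $\Lambda$ values.

Given *priorities* $u_a\in\{1,\dots,K\}$, put $q_a=1/(\Lambda u_a)$. A *block* consists of $n$ rounds. In each, arm $a$ is *sampled* with probability $q_aw(x,a)$. If no arm is sampled, the greedy arm is played and its reward is discarded. *Random priorities* are independent and uniform. In the unlikely event that $\sum_aq_a>1$, nothing is sampled.

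Random priorities examine a few arms closely and all arms coarsely. This saves the factor $\sqrt K$.

**Module 2: Propose.** Run one block with random priorities. Let $\mathrm{RSS}_a(Q)$ be the residual sum of squares when the samples of arm $a$ are fitted by their group means under $Q$. Choose $\hat P\in\mathcal P_0$ to minimize
$$\max_a\ \frac1{q_a}\Big(\mathrm{RSS}_a(Q)-\min_{Q'\in\mathcal P_0}\mathrm{RSS}_a(Q')-m_0\Lambda^2\Big).\tag{1}$$

**Module 3: Audit.** An audit consists of $\Lambda$ independent trials and accepts if fewer than half raise an alarm. Each trial draws fresh random priorities and runs three blocks with them.

For each arm $a$, let $h$ be its vector of empirical group means on $\hat P$ in the first block, viewed as a function of $x$. Means over empty samples are zero. In the other two blocks, let $I_i$ indicate that $a$ is sampled in round $i$, and let $\tilde r_i=r_i-h(x_i)$.

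For each $Q\in\mathcal P$ with $m(Q),\ell(Q)\le T$ and each $\eta\in\{2^{-j}:0\le j\le\lceil\log_2T\rceil\}$, do the following.

1. Split the groups of $Q$ into *bins* according to the value of $w(\cdot,a)$. On a bin $B$, the sampling probability is a constant $\omega_B$.
2. If $N_B$ contexts of the second block fall in $B$, put $v_B=\sum I_i\tilde r_i/(\omega_BN_B)$, summing over those rounds. Put $v_B=0$ if $N_B=0$.
3. Pair up the contexts of the third block within each bin, in order of arrival. Let $\psi(z)=\operatorname{sign}(z)(|z|-\eta)_+$. For a pair $(i,j)$ put $\psi_i=-\psi_j=\psi(h(x_j)-h(x_i))$. An unpaired round has $\psi_i=0$.
4. For $x_i\in B$ put $\phi_i=v_B+\psi_i$. Summing over the third block, with $0/0=0$, compute
$$Z=\frac{\sum_iI_i\phi_i\tilde r_i}{\sqrt{\sum_iI_i\phi_i^2}}.$$

The trial raises an alarm if $Z>s\Lambda^3+\sqrt{\ell(Q)}$ for some $(a,Q,\eta)$. The term $v_B$ finds groups on which $h$ is wrong on average. The term $\psi_i$ finds groups within which $h$ varies although the reward does not.

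**Module 4: Refit.** Run one block with all $u_a=K$, and replace $f$ by the empirical group means on $\hat P$.

## 5. Theoretical Guarantees

### 5.1. Regret Bounds for Audited Grouping

**Theorem 5.1** (Regret Upper Bounds). *Under Assumption 4.1, for every instance and every $P\in\mathcal P$, Algorithm 1 satisfies*
$$R(T)\le\widetilde O\Big(\tau(P)\sqrt{KT}+\sqrt K\,\varepsilon(P)\,T\Big),\qquad S(T)\le\widetilde O\Big(\tau(P)\sqrt{K/T}+\sqrt K\,\varepsilon(P)\Big).$$

If the one-group partition has length $O(1)$, the regret on homogeneous instances is $\widetilde O(\sqrt{KT})$. If the dictionary has $T^{O(1)}$ members and one of them is exact with $m$ groups, the regret is $\widetilde O(\sqrt{KmT})$. That is the minimax rate of a learner who is told the grouping.

**Corollary 5.2** (Unknown Features and Unknown Continuity). *Let $\mathcal X=[0,1]^d$, with any context distribution. Suppose $\mu$ depends on only $d_0$ features and is $(\beta,L)$-Hölder in them, with $\beta\in(0,1]$. Without knowing these features, $d_0$, $\beta$ or $L$, Algorithm 1 achieves*
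$$R(T)\le\widetilde O\Big(\sqrt K\,T^{\frac{\beta+d_0}{2\beta+d_0}}(\log 2d)^{\frac{\beta}{2\beta+d_0}}+\sqrt{KT}\log 2d\Big),$$
*with constants depending on $d_0$ and $L$. The same bound divided by $T$ holds for $S(T)$.*

*Proof.* For each feature set $A$ and each $j\ge0$, split every feature in $A$ into $2^j$ equal intervals. The lengths $|A|\log(2d)+(j+1)\log2+1$ satisfy Assumption 4.1. For the relevant set, $m=2^{jd_0}$ and $\varepsilon=O(2^{-j\beta})$. Take $2^j\asymp(T/\log 2d)^{1/(2\beta+d_0)}$ and use $\tau\le\sqrt{m\ell}+\ell$. ∎

The exponent of $T$ is optimal even when the features and the smoothness are known (Rigollet & Zeevi, 2010).

### 5.2. The Exact Trade-off

Fix $m\ge2$ and $\ell\ge1$ with $m+\ell\le T$, and put $\tau=\sqrt{\ell(m+\ell)}$. An *$(m,\ell)$-dictionary* has at most $e^\ell$ groupings, each with at most $m$ groups.

For an algorithm, let $R_{\rm hom}$ be its worst regret over homogeneous instances. Let $R_{\rm het}\ge R_{\rm hom}$ be its worst regret over instances with $\varepsilon(P)=0$ for some $P$ in the dictionary. Define:

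| Arms | $R_0$ | $F(\rho)$ |
|---|---|---|
| $K\ge2$ arms | $\sqrt{KT}$ | $\sqrt{KT}\,\big(\sqrt{m+\ell}+\tau/\rho\big)$ |
| Conformal levels (Assumption 4.2) | $T^{2/3}$ | $T^{2/3}\big((m+\ell)^{1/3}+\sqrt{\tau/\rho}\big)$ |

**Theorem 5.3** (The Price of Learning the Groups). *In either row, for every $\rho\ge1$:*

*(a) For every $(m,\ell)$-dictionary, some algorithm has $R_{\rm hom}\le\widetilde O(\rho R_0)$ and $R_{\rm het}\le\widetilde O(F(\rho))$.*

*(b) There is an $(m,\ell)$-dictionary for which every algorithm with $R_{\rm hom}\le\rho R_0$ has $R_{\rm het}\ge\widetilde\Omega(\min\{T,F(\rho)\})$. Its groupings are repeated midpoint splits of single features, and the bound holds even if the context distribution is known.*

Thus $F(\infty)$ is the minimax regret when homogeneous instances get no special treatment. Let $\rho'=F(\rho)/F(\infty)$ be the overhead on heterogeneous instances. While $F(\rho)\le T$, the theorem has three consequences, up to logarithms.

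- **With $K$ arms, $\rho\rho'\asymp\sqrt\ell$** for $1\le\rho\le\sqrt\ell$. The price depends on the description length alone, and not on the number of groups or arms. Taking $\rho=1$ shows that the term $\tau\sqrt{KT}$ in Theorem 5.1 is optimal.
- **With conformal levels, $\rho'\asymp1+\big(\sqrt\ell/\rho\big)^{1/2}(m+\ell)^{-1/12}$.** Both overheads can be polylogarithmic if and only if $\ell=\widetilde O(m^{1/3})$.
- **No general master algorithm has additive overhead $\widetilde O(\sqrt T)$**, the form of guarantee that Wu and Li invoke in their Appendix I. Applied to UCB and Exp4, such a master would violate part (b).

With $m=2$, the first row of (b) also extends the stochastic lower bound of Marinov and Zimmert to all learners and supplies its dependence on $K$.

Theorem 5.1 is proved in Appendix A, and Theorem 5.3 in Appendices B and C.

## 6. Conclusion

The regret of adaptive grouping is governed by the cost $\sqrt{\ell(m+\ell)}$ of noticing that a grouping is wrong. The results are statistical: the algorithm enumerates the dictionary, and its logarithmic factors are large. We have not shown that the factor $\sqrt K$ on $\varepsilon(P)$ is necessary. In the conformal case, our upper bound takes $(m,\ell)$ as given.

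## References

- Abe, N., Long, P. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- Agarwal, A., Luo, H., Neyshabur, B., Schapire, R. Corralling a band of bandit algorithms. COLT, 2017.
- Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Baraud, Y., Huet, S., Laurent, B. Adaptive tests of linear hypotheses by model selection. Ann. Statist., 2003.
- Cuff, P. Soft covering with high probability. ISIT, 2016.
- Foster, D., Krishnamurthy, A., Luo, H. Model selection for contextual bandits. NeurIPS, 2019.
- Goldreich, O. On multiple input problems in property testing. RANDOM, 2014.
- Gur, Y., Momeni, A., Wager, S. Smoothness-adaptive contextual bandits. Oper. Res., 2022.
- Kim, I., Ramdas, A. Dimension-agnostic inference using cross U-statistics. Bernoulli, 2024.
- Kleinberg, R., Leighton, T. The value of knowing a demand curve. FOCS, 2003.
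- Kong, W., Valiant, G. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
- Krishnamurthy, S. K., Propp, A., Athey, S. Towards costless model selection in contextual bandits. AISTATS, 2024.
- Lattimore, T. The Pareto regret frontier for bandits. NeurIPS, 2015.
- Lu, C., Zhang, Z. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
- Ma, W., Cai, T. T. Nonparametric bandits with single-index rewards. arXiv:2512.24669, 2025.
- Marinov, T., Zimmert, J. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
- Pacchiano, A., et al. Model selection in contextual stochastic bandit problems. NeurIPS, 2020.
- Perchet, V., Rigollet, P. The multi-armed bandit problem with covariates. Ann. Statist., 2013.
- Rigollet, P., Zeevi, A. Nonparametric bandits with covariates. COLT, 2010.
- Simchi-Levi, D., Xu, Y. Bypassing the monster. Math. Oper. Res., 2022.
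- Straitouri, E., Wang, L., Okati, N., Gomez Rodriguez, M. Improving expert predictions with conformal prediction. ICML, 2023.
- Straitouri, E., Gomez Rodriguez, M. Designing decision support systems using counterfactual prediction sets. ICML, 2024.
- Wu, Y., Li, B. Adaptively grouped contextual bandits for heterogeneous human-AI decision making with conformal prediction sets. ICML, 2026.

## A. Proof of the Main Regret Bounds

We may assume that $T$ exceeds an absolute constant. The constants $c,C$ and those in $\lesssim$ do not depend on $C_0$, so a spare factor of $\Lambda$ dominates them. "W.h.p." means with conditional failure probability at most $T^{O(1)}\exp(-c\Lambda)$. For large $C_0$, all such events in a run hold together with probability at least $1-1/T$.

Random priorities satisfy $\sum_aq_a\le1$ w.h.p. This follows from Chernoff's bound, since $\sum_a1/u_a$ has mean at most $1+\log K$.

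Fix $P\in\mathcal P$ with parameters $m,\ell,\tau,\varepsilon$. Assume $m,\ell\le T$, since otherwise the theorem is trivial. Let $\eta$ be the smallest grid value that is at least $\varepsilon$, so that $\eta\le2\varepsilon+1/T$.

In Sections A.1–A.4, fix the estimate $f$, the epoch $n$, the level, and any $\delta\ge T^{-1/2}$. Write
$$\mu_a=\mu(\cdot,a),\qquad\|h\|_a^2=\mathbb E[w(x,a)h(x)^2],\qquad p_G=\Pr(x\in G).$$
Let $b_a(Q)$ be the squared $\|\cdot\|_a$-distance from $\mu_a$ to the functions constant on the groups of $Q$. Let $\bar f_a=\bar f(\cdot,a)$ be the nearest such function for $Q=\hat P$.

### A.1. Preliminary Lemmas

**Lemma A.1** (Random Priorities). *For fixed $z_a\ge0$,*
$$\Pr(\exists a:z_a>u_a)\le\frac1K\sum_az_a,\qquad\Pr(\forall a:z_a\le u_a)\le\exp\Big(1-\frac1K\sum_az_a\Big).$$

*Proof.* The first claim follows from $\Pr(u_a<z_a)\le z_a/K$. The second is trivial if some $z_a>K$. Otherwise $\Pr(u_a\ge z_a)\le1-(z_a-1)/K$, and we multiply over $a$. ∎

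**Lemma A.2** (Group Means). *Let $h$ be the empirical group means of arm $a$ on $\hat P$ in a fresh block. W.h.p., for every $G\in\hat P$ with $p_G>0$,*
$$|h(G)-\bar f_a(G)|^2\lesssim\frac{\Lambda}{nq_a\,\mathbb E[\mathbf 1_G\,w(\cdot,a)]}.$$
*In particular, $nq_a\|h-\bar f_a\|_a^2\lesssim m_0\Lambda$.*

*Proof.* The denominator is the expected number of samples in $G$. If it is below $8\Lambda$, the claim is trivial. Otherwise at least half that many samples arrive w.h.p. Given their number, their rewards are i.i.d. with mean $\bar f_a(G)$, and Hoeffding's inequality applies. ∎

### A.2. Analysis of the Proposal

**Lemma A.3.** *If $P\in\mathcal P_0$ and $n\varepsilon^2\le s^2$, then w.h.p.*
$$\sum_ab_a(\hat P)\le14Ks^2\Lambda^4/n.\tag{2}$$

*Proof.* Condition on the priorities. For $h:\mathcal X\to[0,1]$, let
$$\mathcal L_a(h)=\sum_iI_i\big[(h(x_i)-r_i)^2-(\mu_a(x_i)-r_i)^2\big].$$
Each term is bounded by 1, has mean $q_a\|h-\mu_a\|_a^2$, and has second moment at most four times its mean.

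Apply Bernstein's inequality to all arms and to the at most $e^{\ell_0}(n+1)^{m_0}$ functions that are constant on the groups of some $Q\in\mathcal P_0$ and take values in $\{0,1/n,\dots,1\}$. Rounding to these values changes each quantity below by $O(1)$. Since $\ell_0\le m_0$, w.h.p. every $h$ constant on the groups of some $Q\in\mathcal P_0$ satisfies
$$\tfrac12nq_a\|h-\mu_a\|_a^2-Cm_0\Lambda\ \le\ \mathcal L_a(h)\ \le\ \tfrac32nq_a\|h-\mu_a\|_a^2+Cm_0\Lambda .$$

Let $M_a(Q)$ be the minimum of $\mathcal L_a$ over functions constant on the groups of $Q$. It differs from $\mathrm{RSS}_a(Q)$ by a term independent of $Q$, and it obeys the same two bounds with $b_a(Q)$ in place of the squared norm.

Since $b_a(P)\le\varepsilon^2$, criterion (1) is at most $\frac32n\varepsilon^2$ at $P$, and hence at $\hat P$. Therefore $M_a(\hat P)\le M_a(P)+m_0\Lambda^2+\frac32nq_a\varepsilon^2$ for every $a$, which gives
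$$b_a(\hat P)\le6\varepsilon^2+4m_0\Lambda^3u_a/n .$$

Put $z_a(Q)=n(b_a(Q)-6\varepsilon^2)_+/(4m_0\Lambda^3)$. These numbers do not depend on the priorities, and we have shown that $z_a(\hat P)\le u_a$ for all $a$. Lemma A.1 and a union bound over $\mathcal P_0$ give $\sum_az_a(\hat P)\le K(\ell_0+\Lambda)\le2K\ell_0\Lambda$ w.h.p. This implies (2). ∎

### A.3. Analysis of the Audit

Put
$$\lambda=s\Lambda^3+\sqrt\ell,\qquad\Theta=\Lambda^2\lambda(\lambda+\sqrt m)=\widetilde O\big(s(s+\tau)\big).$$
For arm $a$, the grouping $P$ has at most $m\Lambda$ bins. Call a bin *small* if $p_B<8\Lambda/n$ and *large* otherwise. Let $E_a$ be the union of the small bins and $E=\bigcup_aE_a$. Then $\Pr(x\in E)\le8Km\Lambda^2/n$.

**Lemma A.4** (One Trial). *Fix the priorities, an arm $a$ and its fit $h$, and let $e=\mu_a-h$.*

*(i) W.h.p., for all $Q$ and all grid values, $Z\le C\sqrt{nq_a\|e\|_a^2+\Lambda}+\sqrt{\ell(Q)}$.*

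*(ii) Let $U=nq_a\big\|(|e|-2\eta)_+\mathbf 1_{E_a^c}\big\|_a^2$. If $U\ge\Theta$, the statistic for $(a,P,\eta)$ raises an alarm with probability at least $0.9$.*

*Proof.* Let $X=\sum_iI_i\phi_ie(x_i)$ and $Y=\sum_iI_i\phi_i^2$. The $\phi_i$ do not depend on the rewards of the third block. Conditionally on everything else, Hoeffding's inequality therefore gives
$$\Pr\big(|Z-X/\sqrt Y|>z\big)\le2\exp(-2z^2).\tag{3}$$

*(i)* By Cauchy–Schwarz, $X/\sqrt Y\le(\sum_iI_ie(x_i)^2)^{1/2}$. This sum does not depend on $Q$, and by Chernoff's bound it is $\lesssim nq_a\|e\|_a^2+\Lambda$ w.h.p. Apply (3) with $z^2=\ell(Q)+\Lambda$ and sum over $Q$ using Assumption 4.1.

*(ii)* Let $N_B$ and $N'_B$ count the contexts in $B$ in the second and third blocks. W.h.p. both lie in $[np_B/2,\,2np_B]$ for every large bin, and $N'_B\lesssim\Lambda$ for every small bin. In particular, $N'_B/N_B\lesssim\Lambda$ whenever $N_B\ge1$. Condition on bin memberships with these properties. The rounds remain independent.

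Write $e_B,h_B$ for conditional means on $B$. Let $\sigma_B=\mathbb E\,\psi(h(x)-h(x'))^2$ for independent $x,x'$ drawn from $B$. Define
$$A_1=\sum_{B:N_B\ge1}\omega_BN'_Be_B^2,\qquad A_2=\sum_B\omega_B\lfloor N'_B/2\rfloor\sigma_B,\qquad A=A_1+A_2 .$$

*The signal.* Since $\mu_a$ varies by at most $\eta$ on $B$,
$$(|e(x)|-2\eta)_+\le|e_B|+|\psi(h(x)-h_B)|\qquad(x\in B).$$
The function $\psi^2$ is convex, so $\mathbb E[\psi(h(x)-h_B)^2\mid B]\le\sigma_B$. Hence
$$U\le2\sum_{B\text{ large}}np_B\,\omega_B(e_B^2+\sigma_B)\le16A.$$

*The terms $v_B$.* When $N_B\ge1$, $v_B$ has mean $e_B$ and variance at most $1/(\omega_BN_B)$. It is independent of the third-block sum $S_B=\sum_{x_i\in B}I_ie(x_i)$, which has mean $\omega_BN'_Be_B$ and variance at most $\omega_BN'_B$. So $\sum_Bv_BS_B$ has mean $A_1$, and
$$\operatorname{Var}(v_BS_B)=\operatorname{Var}(v_B)(\mathbb ES_B)^2+\mathbb Ev_B^2\operatorname{Var}(S_B)\lesssim\Lambda\,(\omega_BN'_Be_B^2+1).$$
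Different bins are independent. Likewise, $\mathbb E\sum_B\sum_{x_i\in B}I_iv_B^2\lesssim A_1+m\Lambda^2$.

*The terms $\psi_i$.* For a pair $(i,j)$,
$$\psi_i\big(e(x_i)-e(x_j)\big)\ge|\psi_i|\big(|h(x_j)-h(x_i)|-\eta\big)=\psi_i^2 .$$
The pair contributes $\psi_i(I_ie(x_i)-I_je(x_j))$ to $X$. This has mean at least $\omega_B\sigma_B$ and second moment at most $4\omega_B\sigma_B$. Different pairs are independent, and $\mathbb E\sum_iI_i\psi_i^2=2A_2$.

*Conclusion.* Combining these estimates,
$$\mathbb EX\ge A,\qquad\operatorname{Var}X\lesssim\Lambda A+m\Lambda^2,\qquad\mathbb EY\lesssim A+m\Lambda^2 .$$
Since $A\ge\Theta/16$, Chebyshev's and Markov's inequalities give $X\ge A/2$ and $Y\lesssim A+m\Lambda^2$ with probability at least $0.95$. On this event,
$$X/\sqrt Y\gtrsim\min\Big\{\sqrt A,\ \frac{A}{\Lambda\sqrt m}\Big\}\gtrsim\Lambda\lambda .$$
By (3), $Z>\lambda$ w.h.p. ∎

**Lemma A.5** (The Audit).

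*(i) If (2) holds, the audit accepts w.h.p.*

*(ii) W.h.p., either the audit rejects or there is a function $\zeta_0\ge0$ such that, for all $a$ and almost all $x$,*
$$|\mu(x,a)-\bar f(x,a)|\le\frac{\delta+\hat g(x,a)}{100}+\zeta_0(x),\qquad\mathbb E\zeta_0\le\widetilde O\Big(\eta+\frac{Ks(s+\tau)}{n\delta}+\frac{Km}n\Big).\tag{4}$$

*Proof.* *(i)* By Lemma A.1, with probability $1-O(1/\Lambda)$ the priorities of a trial satisfy $nb_a(\hat P)\le s^2\Lambda^5u_a$ for every $a$. Lemma A.2 then gives $nq_a\|e\|_a^2\lesssim s^2\Lambda^4$, and Lemma A.4(i) rules out an alarm. Each trial thus raises an alarm with probability at most $0.2$, so fewer than half do w.h.p.

*(ii)* The numbers
$$D_a=\big\|(|\mu_a-\bar f_a|-2\eta)_+\mathbf 1_{E^c}\big\|_a^2$$
are fixed before the audit. Suppose that $\sum_aD_a\ge12K\Lambda\Theta/n$. Apply Lemma A.1 with $z_a=nD_a/(3\Lambda\Theta)$. With probability at least $0.95$, some arm in a trial has $nq_aD_a>3\Theta$. For that arm, Lemma A.2 gives
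$$3\Theta<nq_aD_a\le2U+2nq_a\|h-\bar f_a\|_a^2\le2U+\Theta .$$
By Lemma A.4(ii), each trial raises an alarm with probability at least $0.8$, and the audit rejects w.h.p.

Otherwise, define
$$J(x)=\delta^{-1}\mathbf 1_{E^c}(x)\sum_aw(x,a)\big(|\mu(x,a)-\bar f(x,a)|-2\eta\big)_+^2,$$
so that $\mathbb EJ\le12K\Lambda\Theta/(n\delta)$. Since $\delta/w\le2(\delta+\hat g)$, outside $E$ we have
$$|\mu-\bar f|\le2\eta+\sqrt{2J(\delta+\hat g)}\le2\eta+\frac{\delta+\hat g}{100}+50J.$$
Take $\zeta_0=2\eta+50J+\mathbf 1_E$. ∎

### A.4. Analysis of the Refit

Measure the quality of $f$ by its *slack*
$$\xi(x)=\max_a\max\big\{\hat g(x,a)-2g(x,a),\ g(x,a)-2\hat g(x,a)\big\}\in[0,1].$$
Since $\sum_aq_aw\hat g\le\delta$, every round of every block has expected regret at most
$$2\delta+\mathbb E\xi.\tag{5}$$

**Lemma A.6.** *Suppose that $|\mu-\bar f|\le g/50+\zeta$ for a function $\zeta(x)\ge0$. Then w.h.p. the slack $\xi^+$ of the refitted estimate $f^+$ satisfies*
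$$\mathbb E\xi^+\le\frac{\mathbb E\xi}{25}+5\,\mathbb E\zeta+\widetilde O\Big(\delta+\frac{Km_0}{n\delta}\Big).$$

*Proof.* We use one observation twice. Suppose $|f'-\mu|\le\theta g+z$ on all arms at some $x$, with $\theta\le1$. Then the maxima of $f'$ and $\mu$ differ by at most $z$, so the gaps $g'$ of $f'$ satisfy
$$|g'-g|\le\theta g+2z.\tag{6}$$

By (6), the gaps $\bar g$ of $\bar f$ satisfy $g\le2\bar g+4\zeta$ and $\bar g\le2g+2\zeta$. Hence
$$\delta/w\le2(\delta+\xi+2g)\le2(\delta+\xi+8\zeta+4\bar g).$$

For $G\in\hat P$, let $H=\delta+\xi_G+8\zeta_G+4\bar g(G,a)$, where the subscripts denote conditional means. Since $\bar g(\cdot,a)$ is constant on $G$, Jensen's inequality gives $\mathbb E[w(\cdot,a)\mid G]\ge\delta/(2H)$. Lemma A.2 with $q_a=1/(\Lambda K)$ now yields, on $G$,
$$|f^+-\bar f|\le\sqrt{\frac{CK\Lambda^2H}{n\delta p_G}}\le\frac H{100}+\frac{C'K\Lambda^2}{n\delta p_G}.$$

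Adding the hypothesis and using $\bar g\le2g+2\zeta$, we obtain $|f^+-\mu|\le g/10+z$, where
$$z=1.08\,\zeta+\frac{\delta+\xi_G+8\zeta_G}{100}+\frac{C'K\Lambda^2}{n\delta p_G}.$$
By (6), $\xi^+\le4z$. Take expectations over the at most $m_0$ groups. ∎

### A.5. Proof of Theorem 5.1

Put $\Delta_n=\tau\sqrt{K/n}+\sqrt K\,\varepsilon$. In epoch $n$, consider the level with $\ell_0\in[\ell,2\ell)$ and with $m_0$ the least power of two that is at least $\max\{m,\ell_0,n\varepsilon^2/\ell_0\}$. It satisfies the hypotheses of Lemma A.3 and has $s^2\lesssim\tau^2+n\varepsilon^2$.

By Lemmas A.3 and A.5(i), the epoch ends with an acceptance at or before this level. Every level it visits therefore has $\delta\lesssim\Delta_n$.

At the accepted level, (4) holds. Since $\hat g\le2g+\xi$, Lemma A.6 applies with $\zeta=\zeta_0+(\delta+\xi)/100$. With $\delta=s\sqrt{K/n}$,
$$\frac{Ks(s+\tau)}{n\delta}=\delta+\tau\sqrt{K/n},\qquad\frac{Km_0}{n\delta}\le\delta,\qquad\eta\lesssim\Delta_n .$$
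Also, either $Km/n\le\Delta_n$ or $\Delta_n\ge1$. In both cases,
$$\mathbb E\xi^+\le\mathbb E\xi/10+\widetilde O(\Delta_n).$$

Initially $\xi\le1\le\Delta_1$, and $\Delta_{n/2}\le\sqrt2\Delta_n$. By induction, $\mathbb E\xi\le\widetilde O(\Delta_n)$ during and at the end of epoch $n$. By (5), each round of that epoch costs $\widetilde O(\Delta_n)$.

A completed epoch has between $n$ and $\Lambda^4n$ rounds. Summing over the dyadic $n\le T$ gives the bound on $R(T)$. The last completed epoch has $n\gtrsim T/\Lambda^4$, and the greedy policy has gap at most $\xi$. This gives the bound on $S(T)$. If no epoch completes, then $T\le\Lambda^4$ and both bounds are trivial. ∎

## B. Proof of Theorem 5.3(a)

We may assume $F(\rho)\le T$. We may also assume $\rho\le\sqrt{m+\ell}$ in the first row and $\rho\le(m+\ell)^{1/3}$ in the second, since capping $\rho$ at these values at most doubles $F$. Fix $\delta=\rho R_0/T$, and give every grouping the length $\ell$.

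In the first row, the only *grid* is the full set of $K$ arms. In the second row, the grids are $\{1/k,\dots,1\}$ for $k=1,2,4,\dots,K$, where $K$ is the least power of two that is at least $1/\delta$.

**The algorithm.** Keep $\hat P=\{\mathcal X\}$ and the level $(1,1)$. Define $f$ and the greedy arm on the finest grid. In epoch $n$, run one audit for each grid, sampling only its $k$ arms and drawing priorities from $\{1,\dots,k\}$. If all audits accept, refit on the finest grid.

At the first rejection, switch permanently to Exp4 over all policies that are constant on the groups of some member of the dictionary. In the second row, Exp4 uses a uniform grid of $\lceil(T/(m+\ell))^{1/3}\rceil$ levels.

With $k$ arms and policy class $\Pi$, Exp4 has regret $O(\sqrt{kT\log|\Pi|})$ (Auer et al., 2002). Here $\log|\Pi|\le\ell+m\log k$, so this phase costs $\widetilde O(F(\infty))$ in both rows, including the rounding loss.

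**Regret against the best fixed arm.** Before the switch, the choice of arm does not depend on the current context. Let $\nu_a=\mathbb E\mu(x,a)$, and let $\nu^*$ be its maximum over the finest grid. The refits see a context-free bandit with means $\bar f_a=\nu_a$.

Apply Lemma A.6 to that bandit with $\zeta=0$. By induction, its slack $\xi$ is $\widetilde O(\delta+K/(n\delta))$ in epoch $n$. By (5), the regret against $\nu^*$ before the switch is
$$\widetilde O(T\delta+K/\delta)=\widetilde O(\rho R_0).$$

On a homogeneous instance, every $b_a(\hat P)$ is zero, so by Lemma A.5(i) there is w.h.p. no switch. The rounding loss is $O(T\delta)$. Hence $R_{\rm hom}\le\widetilde O(\rho R_0)$.

**The forgone gain from personalization.** On a heterogeneous instance, each round before the switch costs a further $\Gamma=\mathbb E\sup_a\mu(x,a)-\nu^*$. Let $n$ be the last epoch in which all audits accepted. There are $\widetilde O(n)$ rounds before the switch, or $\widetilde O(1)$ if no such epoch exists.

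Take a grid of size $k$. By (4) and $\hat g(a)\le2(\nu^*-\nu_a)+\xi$, each of its arms satisfies
$$\mu(x,a)-\nu^*\le(\delta+\xi)/100+\zeta_0(x).$$
Here $s=1$ and $\eta\le1/T$, so $\mathbb E\zeta_0\le\widetilde O\big(k\tau/(n\delta)+km/n\big)$. The total contribution of $\Gamma$ is therefore at most
$$\widetilde O\big(T\delta+K/\delta+k\tau/\delta+km\big),$$
plus the rounding loss $LT/k$ in the second row.

In the first row, $k=K$. Then $K\tau/\delta=\tau\sqrt{KT}/\rho$ and $Km\le\sqrt{KmT}$, so the total is $\widetilde O(F(\rho))$.

In the second row, choose
$$k\asymp\min\Big\{\sqrt{T\delta/\tau},\ \big(T/(m+\ell)\big)^{1/3},\ 1/\delta\Big\}.$$
The total is $\widetilde O\big(T\delta+\sqrt{T\tau/\delta}+T^{2/3}(m+\ell)^{1/3}\big)=\widetilde O(F(\rho))$. ∎

## C. Proof of Theorem 5.3(b)

Let $N=\lfloor e^\ell\rfloor$, and let contexts be uniform on $[0,1]^N$. Let $m'$ be the largest power of two not exceeding $m$. The grouping $P_j$ splits feature $j$ into $m'$ equal intervals.

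### C.1. An Auxiliary Problem

There is one safe arm and there are $k\ge1$ risky arms. Playing $a$ at $x$ incurs regret according to the means $\mu$ and reveals a Bernoulli bit with mean $\gamma_a\mu(x,a)$, where $\gamma_a\in[1,4/3]$ is known.

Fix $\Delta\le1/16$. In the *null* instance, the safe arm has mean $(1+\Delta)/2$ and each risky arm has mean $1/2$. Every instance below has all means in $[1/2-\Delta,\,1/2+\Delta]$.

**Lemma C.1.** *If $\ell\ge4\log T$, every algorithm has $R_{\rm hom}\ge k\tau/(256\Delta)$ or $R_{\rm het}\ge\Delta T/128$.*

*Proof.* Let $n_0=\min\{T/8,\ \tau/(64\Delta^2)\}$. If $R_{\rm hom}\ge k\Delta n_0/4$, one of the two conclusions holds, because $R_{\rm het}\ge R_{\rm hom}$. Otherwise, some risky arm $a$ is played at most $n_0/2$ times in expectation under the null. With probability at least $1/2$, it is played at most $n_0$ times.

*The alternatives.* Pair up the $m'$ intervals. Define $\theta:[0,1]\to\{\pm1\}$ by giving the two intervals of each pair opposite signs, chosen independently and uniformly across pairs. Choose $j$ uniformly, and change the mean of arm $a$ to $1/2+\Delta\theta(x^{(j)})$, where $x^{(j)}$ is feature $j$. This instance has $\varepsilon(P_j)=0$.

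*A fixed record.* A *record* lists the rounds in which $a$ was played and the bits observed in them. There are at most $3^T$ records. Fix one with at most $n_0$ rounds. On a run with this record, the likelihood ratio of the mixture of alternatives to the null is $\frac1N\sum_jL_j$, where
$$L_j=\mathbb E_\theta\prod_{t\in\text{record}}\big(1+\Delta\sigma_t\,\theta(x_t^{(j)})\big).$$
Here $\sigma_t=2$ if the bit is 1, and $\sigma_t=-\gamma_a/(1-\gamma_a/2)$ otherwise. In both cases $|\sigma_t|\le4$.

With the record held fixed, regard the $L_j$ as functions of the unconditioned context sequence. They are nonnegative and i.i.d. Each has mean 1, because every $\theta$ has mean zero.

For independent $\theta,\theta'$, the overlap $\varrho=\int\theta\theta'$ is an average of $m'/2$ independent signs. Put $\kappa=\Delta^2\sum_t\sigma_t^2\le\tau/4$. Then
$$\mathbb EL_j^2=\mathbb E_{\theta,\theta'}\prod_t(1+\Delta^2\sigma_t^2\varrho)\le\mathbb E\,e^{\kappa\varrho}\le\exp\big(\min\{\kappa,\kappa^2/m'\}\big)\le e^{\ell/2}.$$
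The last step uses $\tau\le\sqrt2\,\ell$ if $\ell\ge m$, and $\tau^2\le4m'\ell$ otherwise.

Chernoff's method, with $e^{-z}\le1-z+z^2/2$ for $z\ge0$, now gives
$$\Pr\Big(\frac1N\sum_jL_j\le\frac12\Big)\le\exp\Big(-\frac{N}{8e^{\ell/2}}\Big)\le\exp(-T^2/16).$$

*All records at once.* Since $3^T\exp(-T^2/16)\le1/8$, with probability at least $7/8$ the contexts make the likelihood ratio at least $1/2$ for every record with at most $n_0$ rounds. It therefore does not matter how the algorithm uses the contexts to choose its record.

Under the mixture, arm $a$ is thus played at most $T/8$ times with probability at least $\frac12(\frac12-\frac18)=\frac3{16}$. With probability at least $15/16$, at least $T/4$ rounds have $\theta(x_t^{(j)})=1$. In each of them, every other arm loses at least $\Delta/2$. The expected regret under the mixture is at least $\frac18\cdot\frac T8\cdot\frac\Delta2$. ∎

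**Lemma C.2.** *If $\Delta^2\le ckm/T$ for a small absolute $c$, every algorithm has $R_{\rm het}\gtrsim\Delta T$.*

*Proof.* This is the usual bandit argument applied in each group. Coarsen $P_1$ to $\Theta(m)$ equal groups, each with $\nu\ge100$ expected visits. Independently in each group, keep the null with probability $1/2$, and otherwise raise a uniformly chosen risky arm to $1/2+\Delta$.

Fix one group and the parameters of the others. If the null in this group leads to more than $\nu/20$ expected risky plays there, the group contributes regret $\gtrsim\Delta\nu$.

Otherwise, at least half of the risky arms have at most $\nu/(10k)$ expected plays there. Raising such an arm changes the law of the run by KL divergence $O(\Delta^2\nu/k)\le1/50$. By Markov's and Pinsker's inequalities, the raised arm is played at most $\nu/2$ times there with probability at least $0.7$. The group has at least $3\nu/4$ visits with probability at least $0.9$. So it again contributes $\gtrsim\Delta\nu$. Summing over the groups proves the claim. ∎

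### C.2. Finitely Many Arms

Take $k=K-1$ and $\gamma_a=1$, so that the bit is the reward. Lemma C.2 gives $R_{\rm het}\gtrsim\min\{T,\sqrt{KmT}\}$. If $\ell<4\log T$, this already proves the claim.

Otherwise, apply Lemma C.1 with $\Delta=\min\{1/16,\ k\tau/(512R_{\rm hom})\}$ to get
$$R_{\rm het}\gtrsim\min\{T,\ KT\tau/R_{\rm hom}\}.$$
Substituting $R_{\rm hom}\le\rho\sqrt{KT}$ gives the term $\tau\sqrt{KT}/\rho$. Substituting $R_{\rm hom}\le R_{\rm het}$ and $\tau\ge\ell$ gives the term $\sqrt{KT\ell}$.

### C.3. Conformal Levels

Let $y$ be uniform on $[0,1]$ and independent of $x$, and let $C_\alpha=[\alpha,1]$. Put
$$\alpha_i=\frac i{4k},\qquad\gamma_i=\frac1{1-\alpha_i}\quad(0\le i\le k),\qquad\Delta=\frac1{16k}.$$
Given auxiliary means $\mu(x,i)$ with safe arm $0$, let $i(\alpha)$ be the largest $i$ with $\alpha_i\le\alpha$. When $y$ is covered, the human earns reward 1 if an independent uniform variable is at most $\gamma_{i(\alpha)}\mu(x,i(\alpha))$, and 0 otherwise.

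This threshold is at most $3/4$. It is nondecreasing in $\alpha$, because
$$(\tfrac12-\Delta)(1-\alpha_i)\ge(\tfrac12+\Delta)(1-\alpha_{i+1}).$$
So Assumption 4.2 holds with $L=1$.

Level $\alpha$ has mean reward at most $\mu(x,i(\alpha))$, with equality at $\alpha=\alpha_{i(\alpha)}$. Its feedback can be generated from the auxiliary bit of arm $i(\alpha)$ and an independent $y$. Every conformal algorithm therefore yields an auxiliary algorithm with no larger regret.

Lemma C.2 with $k=\lceil C(T/m)^{1/3}\rceil$ gives $R_{\rm het}\gtrsim m^{1/3}T^{2/3}$. If $\ell<4\log T$, this proves the claim.

Otherwise, Lemma C.1 says that for every $k$, either $R_{\rm hom}\ge k^2\tau/16$ or $R_{\rm het}\gtrsim T/k$. Taking $k=\lfloor4\sqrt{R_{\rm hom}/\tau}\rfloor+1$ gives
$$R_{\rm het}\gtrsim T\min\big\{1,\sqrt{\tau/R_{\rm hom}}\big\}.$$
Substituting $R_{\rm hom}\le\rho T^{2/3}$ gives the term $T^{2/3}\sqrt{\tau/\rho}$. Substituting $R_{\rm hom}\le R_{\rm het}$ and $\tau\ge\ell$ gives the term $\ell^{1/3}T^{2/3}$. ∎
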